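\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\mse}{{\rm mse}}

\begin{document}

\title{Simulation of Fast Detectors Without Quantum Memory by Adaptive Linear Measurements for Systems Driven by Faithful Gaussian White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the quantum filter for Gaussian white noise inputs can be improved by allowing nonlinear measurements. We consider detectors that make arbitrary adaptive measurements on output time bins of length $\tau$ and carry only classical information between bins. Let $\kappa$ be the least eigenvalue of the correlation matrix of the inputs. If $\kappa>0$, every such detector is simulated in real time by an adaptive linear measurement with auxiliary vacuum fields. The diamond-norm error at time $T$ is $O((1+T)(\tau/\kappa)^{1/4})$, uniformly over systems of any dimension, given the number of fields and norm bounds on the coefficients. This bounds the filtering error of all these detectors from below. If $\kappa=0$, the conclusion fails completely: in a finite-level example, photon counting estimates a $\pm1$-valued observable exactly, while all adaptive linear measurements have mean-square error close to $1$. For one thermal field with $\tau$ and $\kappa$ small, the worst-case simulation error on $[0,1]$ tends to zero if and only if $\tau/\kappa\to0$. The optimal exponent lies between $1/4$ and $1/2$ and is not determined here.
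\end{abstract}

\section{Introduction}
\label{sec:intro}

Belavkin's filtering theory \cite{Bel92,BvHJ07} gives the best mean-square estimate of a system observable once a measurement of the output field has been chosen. For vacuum inputs this choice matters a great deal, and linear (homodyne-type) measurements are not always the best. Dolinar's adaptive photon counter \cite{Dol73} distinguishes two coherent states better than any adaptive Gaussian receiver \cite{TS08}, and jump unravellings can outperform all diffusive ones in steering tests \cite{DW14}.

For multiple input multiple output systems driven by zero-mean Gaussian white noise, Nurdin \cite{Nur14} derived the filter for a general linear measurement. Other treatments of thermal and squeezed inputs, including the recent ones \cite{GMS14,Gou25,GR26,OAG26}, also assume that the measurement is linear. There are indications that little else is available at positive temperature. The photon flux of thermal white noise is infinite \cite{WM10}, and non-Fock martingales have no gauge term \cite{HL85}. The result closest to ours is due to Attal and Pellegrini \cite{AP10}: repeated measurement of a \emph{fixed} observable on \emph{finite-level} thermal probes gives, in the continuous limit, a filter without jumps. This does not cover measurements that change with the record and with the bin length, or that select very rare outcomes of a bosonic field. Nor does it say whether a nonlinear detector can produce a better diffusion than a linear one. In a different direction, Cram\'er--Rao bounds valid for all measurements are known for tracking a classical signal \cite{RKC26}, but they need not be attained. We know of no earlier result that compares linear measurements with all fast detectors.

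Here we make this comparison. Let $F$ be the correlation matrix of the inputs and $\kappa$ its least eigenvalue. For one thermal field, $\kappa$ is the occupation number $N$. Call a detector $\tau$-local if it measures successive output bins of length $\tau$ in any way, with unlimited classical memory but no quantum memory between bins. We prove the following.
\begin{enumerate}
\item If $\kappa>0$, an adaptive linear measurement with auxiliary vacuum fields reproduces the record of any $\tau$-local detector, jointly with the state of the system at time $T$, up to an error $O((1+T)(\tau/\kappa)^{1/4})$. The system operators are assumed bounded, and bounded Hamiltonian feedback is allowed. The simulator runs without delay and does not depend on the system (Theorem \ref{thm:main}). Thus, as $\tau\to0$, no $\tau$-local detector improves on the filter of \cite{Nur14} used adaptively (Corollary \ref{cor:mse}).
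\item For every singular $F$, there is an example in which photon counting reduces the filtering error from nearly $1$ to $0$. For one thermal field with $N\le1$, almost all of this gap persists when $\tau/N$ is large (Theorem \ref{thm:ring}).
\item For one thermal field with $\tau,N\le1/100$, the simulation error can be as large as $\min(1,\tau/N)^{1/2}/300$ (Theorem \ref{thm:lower}). The threshold is therefore $\tau\asymp N$.
\item If quantum memory is allowed, simulation fails for every $F$ (Proposition \ref{pro:memory}).
\end{enumerate}

The proof uses the reference probability approach \cite{BvHJ07,Nur14}. On one bin, the covariance constraint that appears is the right logarithmic derivative bound, and its attainment by Gaussian measurements is classical \cite{YL73,Hol82}. Diffusion approximations of martingales with constrained covariances are studied in \cite{DNS12,Kry20}, at the level of value functions. We need an actual causal simulator, and build it from a small classical register that absorbs the photocurrent and emits the outcomes of the nonlinear detector.

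Section \ref{sec:prelim} fixes the model. Section \ref{sec:main} treats first a single bin, then the full simulation, and finally the examples. Section \ref{sec:conclu} concludes.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $\imath=\sqrt{-1}$, and $X^*$, $X^\top$, $X^\#$ for the adjoint, transpose and entrywise adjoint. Inner products are antilinear in the first argument. The centred Gaussian law with covariance $C$ is $\mathcal N(0,C)$. For a random element $e$ of a Hilbert space, $\|e\|_2^2=\E\|e\|^2$. For a map on trace-class operators, $\|\cdot\|_\diamond$ is the induced trace norm in the presence of an arbitrary reference system. For a map that also produces a classical outcome, the norm of the output is its total variation as a trace-class-valued measure.

\subsection{Gaussian white noise and the Araki--Woods representation}

Let $B_1,\dots,B_n$ be fields in a zero-mean Gaussian white noise state with correlation matrix
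$$
F=\left[\begin{array}{cc}I+N^\top&M\\M^*&N\end{array}\right]\ge0,
$$
as in \cite{Nur14}. The state is \emph{faithful} if the least eigenvalue $\kappa$ of $F$ is positive. Put $m=2n$ and collect the quadratures $Q_j=(B_j+B_j^*)/\sqrt2$ and $P_j=(B_j-B_j^*)/(\sqrt2\,\imath)$ in the vector $R=(Q_1,\dots,Q_n,P_1,\dots,P_n)^\top$. Then
$$
dR_a\,dR_b=\Phi_{ab}\,dt,\qquad \Phi=V+\frac{\imath}{2}\mathbb K,\qquad \mathbb K=\left[\begin{array}{cc}0&I_n\\-I_n&0\end{array}\right],
$$
where $V$ is real and positive definite and $\Phi$ is unitarily equivalent to $F$.

Choose $u_1,\dots,u_m\in\mathbb C^m$ with $\langle u_a,u_b\rangle=\Phi_{ab}$. In the Araki--Woods representation, $R_a(t)=A_t(u_a)+A_t^*(u_a)$, where $A_t(u)$ is the annihilation operator of $u1_{[0,t]}$ on the Fock space over $L^2([0,\infty);\mathbb C^m)$. We may adjoin finitely many auxiliary vacuum fields that do not interact with the system. The state of all the fields is the joint vacuum $\Omega$.

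A system with bounded Hamiltonian $H$ and bounded coupling operators $L_1,\dots,L_n$ evolves according to
\begin{equation}
dU=\Bigl(K\,dt-\imath\sum_aE_a\,dR_a\Bigr)U,\qquad K=-\imath H-\frac12\sum_{a,b}\Phi_{ab}E_aE_b,
\label{eq:QSDE}
\end{equation}
with $U(0)=I$. Here $E_j=\imath(L_j-L_j^*)/\sqrt2$ and $E_{n+j}=(L_j+L_j^*)/\sqrt2$, so that the noise term is $dB^*L-L^*dB$.

\subsection{Detectors and their filters}

For a time interval $I$, let $\mathscr M_I$ be the von Neumann algebra generated by the increments in $I$ of $R$ and of the auxiliary fields. In the Schr\"odinger picture, measuring the output during $I$ means measuring $\mathscr M_I$ after the interaction.

A \emph{$\tau$-local detector} $\mathcal D$ is a sequence of positive operator-valued measures (POVMs) $\Pi_k(dy_k\,|\,y_1,\dots,y_{k-1})$ with values in $\mathscr M_{((k-1)\tau,k\tau]}$. The outcome spaces are standard Borel and the dependence on earlier outcomes is measurable. The densities, eigenbases and transport maps used below can then be chosen measurably too. The definition covers randomization, arbitrary ancillas, and all temporal modes within a bin. We allow feedback of the form $H=H_0+\sum_{j=1}^{n_c}v_jH_j$, where during each bin the numbers $v_j\in[-1,1]$ are functions of the earlier outcomes.

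A \emph{linear measurement} is a self-commuting vector process $Y$ of real linear combinations of output and auxiliary quadratures. An \emph{adaptive linear detector} divides time into intervals, as finely as it wishes, and makes a linear measurement on each. It chooses the coefficients from its earlier record and private random numbers, and it may compute outputs from these data.

\begin{remark}
On each interval, the conditional state of an adaptive linear detector obeys the filter of \cite[Section 3.3]{Nur14}. The rank assumptions made there hold automatically. Indeed, for $Y=G^\#A+GA^\#$, self-commutation means $G^\#G^\top=GG^*$. Hence $[\,G^\#\ \ G\,][\,G^\#\ \ G\,]^*=2GG^*$, and $G$ has the same rank as $[\,G^\#\ \ G\,]$. The same argument applies to the completion of $G$ used there.
\end{remark}

Fix $T=J\tau$ with $J$ a positive integer. A detector with outputs $y_1,\dots,y_J$ maps the initial state of the system to the joint state of these outputs and the system at time $T$. We write $\dist_T(\mathcal D,\mathcal D')\in[0,2]$ for the diamond-norm distance between two such maps. Let $\hat\rho(T)$ be the state conditioned on all the data of a detector, and put $\pi_T(X)=\Tr(\hat\rho(T)X)$. The filtering error for an observable $X$ is
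$$
\mse_T(\mathcal D,X)=\E\bigl[\pi_T(X^2)-\pi_T(X)^2\bigr].
$$
It is the least mean-square error of any estimate of $X$ from these data.

\section{Main results}
\label{sec:main}

We first show that, on one bin, every measurement has a linear counterpart with the same second moments. We then construct a coupling that converts one kind of outcome into the other, and iterate it.

In Sections \ref{sec:bin}--\ref{sec:sim} we assume $\kappa>0$ and put $\varepsilon=\tau/\kappa$. We fix a bound $\mu$ for $\|F\|$ and all $\|L_j\|$ and $\|H_j\|$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $n$, $n_c$ and $\mu$. In particular, $\tau\lesssim\varepsilon$.

\subsection{Arbitrary measurements on a single time bin}
\label{sec:bin}

Let $\tau\le1$ and let $\Pi$ be a POVM in $\mathscr M_{(0,\tau]}$. Expectations in this subsection refer to the reference law $p(dy)=\langle\Omega,\Pi(dy)\Omega\rangle$. For a Fock vector $\phi$ and a measurable set $S$, we have $|\langle\Omega,\Pi(S)\phi\rangle|^2\le p(S)\langle\phi,\Pi(S)\phi\rangle$. Summing over partitions shows that $\langle\Omega,\Pi(dy)\phi\rangle$ has a $p$-density $w(\phi)$, linear in $\phi$, with
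\begin{equation}
\E\,w(\phi)=\langle\Omega,\phi\rangle,\qquad \E|w(\phi)|^2\le\|\phi\|^2.
\label{eq:bessel}
\end{equation}

Since $\Phi>0$, the $u_a$ have a dual basis $\tilde u_a$, with $\langle u_a,\tilde u_b\rangle=\delta_{ab}$ and $\langle\tilde u_a,\tilde u_b\rangle=(\Phi^{-1})_{ab}$. Put $\tilde R_a=A_\tau(\tilde u_a)+A_\tau^*(\tilde u_a)$. The numbers $\langle u_a,\tilde u_b\rangle$ are real, so the Weyl operators of $\tilde R_a$ commute with $\mathscr M_{(0,\tau]}$. Hence $\Pi(S)$ preserves the domain of $\tilde R_a$ and commutes with it. We define the \emph{score} $\xi$ of $\Pi$ by
$$
\xi_a=w(\tilde R_a\Omega),\qquad a=1,\dots,m.
$$

\begin{lemma}
\label{lem:score}
The score is real and centred, and
$$
\E\,\xi\xi^\top\le\tau\Phi^{-1},\qquad \E|\xi|^2\lesssim\tau,\qquad \E|\xi|^4\lesssim\tau\varepsilon.
$$
With $\phi_a=R_a(\tau)\Omega$, the measure $\langle\phi_a,\Pi(dy)\phi_b\rangle$ has a $p$-density $g_{ab}$, and $\E|g_{ab}|^2\lesssim\tau\varepsilon$.
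\end{lemma}
\begin{proof}
The score is real because $\Pi(S)$ commutes with $\tilde R_a$. Applying (\ref{eq:bessel}) to $\sum_az_a\tilde R_a\Omega$, with $z\in\mathbb C^m$, gives the mean and the matrix inequality. Since $u_a=\sum_b\Phi_{ba}\tilde u_b$,
\begin{equation}
w(\phi_a)=\sum_b\Phi_{ba}\xi_b.
\label{eq:first}
\end{equation}
Take imaginary parts. As $\mathbb K$ is orthogonal, $|\xi|^2\le4\sum_a|w(\phi_a)|^2$, and so $\E|\xi|^2\le4\tau\,\Tr\,\Phi$.

Commuting $\tilde R_c$ through $\Pi(S)$ gives $g_{ab}=\sum_c\Phi_{ac}\,w(\tilde R_c\phi_b)$. The vector $\phi_b$ has one particle and $|\tilde u_c|^2\le1/\kappa$, so $\|\tilde R_c\phi_b\|^2\le3\varepsilon\|\phi_b\|^2\lesssim\tau\varepsilon$. By (\ref{eq:bessel}), $\E|g_{ab}|^2\lesssim\tau\varepsilon$. Finally, positivity of $\Pi$ gives $|w(\phi_a)|^2\le g_{aa}$ almost surely, which bounds the fourth moment.
\end{proof}

\begin{lemma}
\label{lem:expand}
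The map taking the system state to the joint state of the system and the outcome of $\Pi$ is within $O(\tau^{3/2})$, in diamond norm, of the map with $p$-density
\begin{equation}
\mathcal J(y)={\rm id}+\tau\mathcal L+\sum_a\xi_a(y)\mathcal H_a+\sum_c\eta_c(y)\mathcal K_c .
\label{eq:J}
\end{equation}
Here $\eta$ is a centred real vector of length $O(1)$ with $\E|\eta|^2\lesssim\tau\varepsilon$. The superoperators $\mathcal L,\mathcal H_a,\mathcal K_c$ have diamond norm $O(1)$ and do not depend on $\Pi$. The Hamiltonian enters only through the term $-\imath[H,\cdot]$ of $\mathcal L$.
\end{lemma}
\begin{proof}
On vectors $\psi\otimes\Omega$, the annihilation terms in (\ref{eq:QSDE}) vanish. Picard iteration and the It\^o isometry give $U(\tau)(\psi\otimes\Omega)=(\Theta_0+\Theta_1+\Theta_2+\Theta_3)\psi$, where $\|\Theta_i\|\lesssim\tau^{i/2}$ and
\begin{gather*}
\Theta_0\psi=\psi\otimes\Omega,\qquad \Theta_1\psi=-\imath\sum_aE_a\psi\otimes\phi_a,\\
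\Theta_2\psi=\tau K\psi\otimes\Omega-\sum_{a,b}E_aE_b\psi\otimes\phi_{ab}.
\end{gather*}
Here $\phi_{ab}=\int_{0<s<t<\tau}dA_t^*(u_a)\,dA_s^*(u_b)\,\Omega$ is orthogonal to $\Omega$ and has norm $O(\tau)$.

The map $\rho\mapsto\Tr_{\rm field}(\Pi(dy)\Theta_i\rho\Theta_j^*)$ has diamond norm at most $\|\Theta_i\|\|\Theta_j\|$, so we may drop the terms with $i+j\ge3$. The remaining terms have density
\begin{multline*}
\rho+\tau(K\rho+\rho K^*)-\imath\sum_a\bigl(w(\phi_a)E_a\rho-w(\phi_a)^*\rho E_a\bigr)+\sum_{a,b}g_{ba}E_a\rho E_b\\
-\sum_{a,b}\bigl(w(\phi_{ab})E_aE_b\rho+w(\phi_{ab})^*\rho E_bE_a\bigr).
\end{multline*}
Substitute (\ref{eq:first}) and absorb $\E g_{ba}=\tau\Phi_{ba}$ into $\tau\mathcal L$. Let $\eta$ list the real and imaginary parts of $g_{ba}-\tau\Phi_{ba}$ and $w(\phi_{ab})$. Its second moment is bounded by Lemma \ref{lem:score} and (\ref{eq:bessel}).
\end{proof}

\begin{proposition}
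\label{pro:linear}
Let $C$ be real and symmetric with $0\le C\le\tau\Phi^{-1}$. There is a linear measurement with $m$ auxiliary vacuum fields whose outcome $Y=Y(\tau)$ has reference law $\mathcal N(0,C)$ and score $Y$.
\end{proposition}
\begin{proof}
Put $\Gamma=C/\tau$. The hypothesis says that $\|\Phi^{1/2}\Gamma^{1/2}\|\le1$, so $\Xi=\Gamma-\Gamma\Phi\Gamma\ge0$. Let $R^0$ consist of $m$ quadratures of the auxiliary fields, built from vectors with Gram matrix $\Xi$. The process $Y=\Gamma R+R^0$ has It\^o matrix $\Gamma\Phi\Gamma+\Xi=\Gamma$. This matrix is real, so $Y$ is self-commuting, and $Y(\tau)$ has law $\mathcal N(0,C)$.

For each $a$, the operators $\tilde R_a$ and $Y(\tau)$ commute and are jointly Gaussian, with ${\rm Cov}(\tilde R_a,Y_b)=C_{ab}={\rm Cov}(Y_a,Y_b)$. Thus $\tilde R_a-Y_a$ is independent of $Y$, and $\xi_a=\E[\tilde R_a\,|\,Y]=Y_a$.
\end{proof}

\subsection{Converting a Gaussian outcome into an arbitrary outcome}
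\label{sec:coupling}

The score and the Gaussian vector $Y$ need not be close in law on their own scale. They become close once a wider Gaussian vector, the register, is added to each. The first estimate in part (a) below follows the method of Zhai \cite{Zha18}. The second bounds the effect of the transport error by the information lost when the register is updated, uniformly over degenerate covariances.

We use Talagrand's inequality \cite{Tal96} in one dimension. If $\mathcal T$ is the increasing map carrying $\mathcal N(0,\sigma^2)$ to a law $\nu$, and $W\sim\mathcal N(0,\sigma^2)$, then $\E|\mathcal T(W)-W|^2\le2\sigma^2D(\nu\,\|\,\mathcal N(0,\sigma^2))$, where $D$ is relative entropy.

\begin{lemma}
\label{lem:coupling}
Let $\xi=\xi(y)\in\mathbb R^m$ be a centred function of a random element $y$, with $|\xi|\le1/2$ and covariance $C$. Put $s=\E|\xi|^2$ and $q=\E|\xi|^4$. Let
$$
W=Z+Y,\qquad W'=Z'+\xi,
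$$
where $Z,Z'\sim\mathcal N(0,I)$, $Y\sim\mathcal N(0,C)$, $Z$ is independent of $Y$, and $Z'$ is independent of $y$. There is a bijection $\mathcal T$ of $\mathbb R^m$ carrying the law of $W$ to that of $W'$ with the following property. Couple the variables so that $W'=\mathcal T(W)$ and the pairs $(Z,Y)$ and $(y,Z')$ are conditionally independent given $W$. Then:
\begin{enumerate}
\item[(a)] $\E|W'-W|^2\lesssim sq$. Moreover, if $e=e(Z)$ is square integrable with values in a Hilbert space and $f=\E[e\,|\,W]$, then
$$
\bigl\|\E[(W_a'-W_a)f]\bigr\|\lesssim\sqrt q\,\|e-f\|_2 .
$$
\item[(b)] $\|\E[Z_a'\xi_b-Z_aY_b\,|\,W]\|_2\lesssim\sqrt{sq}$.
\item[(c)] For every centred real function $\chi(y)$,
$$
\|\E[\chi\,|\,W]\|_2+\|\E[\chi Z_a'\,|\,W]\|_2\lesssim\E\bigl[|\chi||\xi|\bigr].
$$
\end{enumerate}
\end{lemma}
\begin{proof}
A rotation changes only the constants, so assume that $C$ is diagonal with entries $1/4\ge c_1\ge\dots\ge c_m\ge0$. Note that $s^2\le q$ and $s\le1$, so $s^4\le sq$. Both $W$ and $W'$ have smooth positive densities. Let $\mathcal T$ be the Knothe--Rosenblatt map, whose $i$-th coordinate is the increasing map between the conditional laws given the earlier coordinates. Then $r_i=W_i'-W_i$ is a centred function of $W_1,\dots,W_i$.

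(a) Fix $i$. Put $\zeta=(\xi_1,\dots,\xi_i)$ and $\zeta^\circ=(\xi_1,\dots,\xi_{i-1},Y^\circ)$, where $Y^\circ\sim\mathcal N(0,c_i)$ is independent of $\xi$. Add an independent standard Gaussian vector to each, and let $D_i$ be the relative entropy of the first resulting law with respect to the second. The coordinates of $W$ are independent, so Talagrand's inequality, applied conditionally on the earlier coordinates, gives $\E r_i^2\le2(1+c_i)D_i$.

With respect to the standard Gaussian measure, the first law has density
$$
\E\,e^{z\cdot\zeta-|\zeta|^2/2}=\sum_\alpha\frac{\E\zeta^\alpha}{\alpha!}\,{\rm He}_\alpha(z),
$$
where the Hermite polynomials ${\rm He}_\alpha$ are orthogonal with squared norms $\alpha!$. The second density has the same form with $\zeta^\circ$, and is at least $e^{-1/8}$ by Jensen's inequality. Bounding relative entropy by the $\chi^2$-divergence gives
$$
D_i\le e^{1/8}\sum_\alpha\frac{\bigl(\E\zeta^\alpha-\E(\zeta^\circ)^\alpha\bigr)^2}{\alpha!}.
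$$
The terms with $\alpha_i=0$ or $|\alpha|\le2$ vanish. In any other term, let $\beta$ be $\alpha$ with its $i$-th entry lowered by one. Then $|\beta|\ge2$, $\beta!\le\alpha!$ and $(\E\zeta^\alpha)^2\le c_i\,\E\zeta^{2\beta}$, and likewise for $\zeta^\circ$. Now
$$
\sum_{|\beta|\ge2}\frac{\zeta^{2\beta}}{\beta!}=e^{|\zeta|^2}-1-|\zeta|^2\le|\zeta|^4e^{|\zeta|^2}.
$$
The last expression has expectation $O(q)$ for both $\zeta$ and $\zeta^\circ$, because $c_i\le1/4$ and $c_i^2\le q$. Therefore
\begin{equation}
\E r_i^2\lesssim c_i\,q.
\label{eq:ri}
\end{equation}
Summing over $i$ proves the first claim.

Expand $e$ and $f$ in the orthonormal Hermite bases of $Z$ and $W$. The correlation of $Z_j$ and $W_j$ is $(1+c_j)^{-1/2}$, so the coefficients satisfy $f_\alpha=e_\alpha\prod_j(1+c_j)^{-\alpha_j/2}$. Hence
$$
\|e-f\|_2^2=\|e\|_2^2-\|f\|_2^2=\sum_\alpha\|f_\alpha\|^2\Bigl(\prod_j(1+c_j)^{\alpha_j}-1\Bigr).
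$$
Only nonzero $\alpha$ supported in $\{1,\dots,i\}$ contribute to $\E[r_if]$. For these the last factor is at least $c_i$, by the ordering of the $c_j$. Thus $\|\E[r_if]\|^2\le c_i^{-1}\E r_i^2\,\|e-f\|_2^2$ if $c_i>0$, and (\ref{eq:ri}) gives the second claim. If $c_i=0$, then $r_i=0$.

(c) Conditioning on $W$ is the same as conditioning on $W'$. Given $W'=z$, we have $Z'=z-\xi$, and the law of $y$ is reweighted by $\Lambda_y/\Lambda$, where
$$
\Lambda_y=e^{z\cdot\xi-|\xi|^2/2},\qquad \Lambda=\E\Lambda_y\ge e^{-1/8}.
$$
Write $O_*(t)$ for a quantity bounded by $c\,t\,e^{c|z|}$, with $c$ depending only on $m$. For constant $t$, its $L^2$ norm at $z=W'$ is $O(t)$. Taylor's formula gives
$$
\Lambda_y=1+O_*(|\xi|)=1+z\cdot\xi+O_*(|\xi|^2),\qquad \Lambda^{-1}=1+O_*(s).
$$
Since $\chi$ is centred, $\E[\chi\Lambda_y]=\E[\chi(\Lambda_y-1)]$ and $\E[\chi(z_a-\xi_a)\Lambda_y]=\E[\chi((z_a-\xi_a)\Lambda_y-z_a)]$. Both are $O_*(\E[|\chi||\xi|])$, which proves (c).

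(b) The same expansions, together with $\E|\xi|^3\le\sqrt{sq}$ and $s^2\le\sqrt{sq}$, give
$$
\E[Z_a'\xi_b\,|\,W'=z]=c_b(z_az_b-\delta_{ab})+O_*(\sqrt{sq}).
$$
Gaussian regression gives
\begin{align*}
\E[Z_aY_b\,|\,W]&=\frac{c_b}{1+c_b}\Bigl(\frac{W_aW_b}{1+c_a}-\delta_{ab}\Bigr)\\
&=c_b(W_aW_b-\delta_{ab})+O\bigl(s^2(1+|W|^2)\bigr).
\end{align*}
Finally, $|W_a'W_b'-W_aW_b|^2\le|W'-W|\,(|W|+|W'|)^3$. By (a) and the Cauchy--Schwarz inequality, $\|W_a'W_b'-W_aW_b\|_2\lesssim(sq)^{1/4}$. Since $c_b\le s\le(sq)^{1/4}$, (b) follows.
\end{proof}

\subsection{Simulation of arbitrary $\tau$-local detectors for systems driven by faithful Gaussian fields}
\label{sec:sim}

\begin{theorem}
\label{thm:main}
Let $\kappa>0$ and let $\mathcal D$ be a $\tau$-local detector. There is an adaptive linear detector $\mathcal D'$, depending only on $\mathcal D$, $\tau$ and $F$, which uses $2n$ auxiliary vacuum fields, delivers its $k$-th output at time $k\tau$, and satisfies
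$$
\dist_T(\mathcal D,\mathcal D')\le c\,(1+T)\,(\tau/\kappa)^{1/4}
$$
for all $T\in\tau\mathbb N$. This holds for every system with $\|L_j\|,\|H_j\|\le\mu$, provided $\|F\|\le\mu$, and for every feedback law applied to the outputs. The constant $c$ depends only on $n$, $n_c$ and $\mu$.
\end{theorem}
\begin{proof}
Since $\dist_T\le2$, we may assume $\varepsilon\le1$ and $\tau\le1$. Put $h=\varepsilon^{1/4}$, so that $\tau\lesssim h^4$. We first take $T=J\tau\le2$.

\emph{Step 1: the simulator.} Fix a history $y_1,\dots,y_k$. Let $p$, $\xi$ and $\eta$ belong to the next POVM of $\mathcal D$, and put
$$
\hat\xi=\xi1_{\{|\xi|\le h/4\}}-\E\bigl[\xi1_{\{|\xi|\le h/4\}}\bigr],\qquad C=\E\,\hat\xi\hat\xi^\top,\qquad \chi=(\xi-\hat\xi,\ \eta).
$$
Then $|\hat\xi|\le h/2$ and $C\le\E\,\xi\xi^\top\le\tau\Phi^{-1}$. The bound $\E|\xi|^4\lesssim\tau h^4$ gives $\E|\xi-\hat\xi|^2\lesssim\tau h^2$ and $\E|\xi-\hat\xi|\lesssim\tau h$. Together with $\E|\eta|^2\lesssim\tau h^4$, this yields
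\begin{equation}
\E|\hat\xi|^2\lesssim\tau,\quad \E|\hat\xi|^4\lesssim\tau h^4,\quad \E|\chi|^2\lesssim\tau h^2,\quad \E\bigl[|\chi||\hat\xi|\bigr]\lesssim\tau h^2.
\label{eq:moments}
\end{equation}
Apply Lemma \ref{lem:coupling} to $\hat\xi/h$, for which $s\lesssim\tau/h^2$ and $q\lesssim\tau$, and multiply $Z,Z',Y,W,W'$ by $h$. Now $Z,Z'\sim\mathcal N(0,h^2I)$, $Y\sim\mathcal N(0,C)$, $W=Z+Y$ and $W'=Z'+\hat\xi=\mathcal T(W)$. The conclusions of the lemma become
\begin{gather}
\|W'-W\|_2\lesssim\tau,\qquad \bigl\|\E[(W_a'-W_a)f]\bigr\|\lesssim\sqrt\tau\,h\,\|e-f\|_2,\label{eq:A}\\
\|\E[Z_a'\hat\xi_b-Z_aY_b\,|\,W]\|_2+\|\E[\chi\,|\,W]\|_2+\|\E[\chi Z_a'\,|\,W]\|_2\lesssim\tau h.\label{eq:B}
\end{gather}

The detector $\mathcal D'$ starts by drawing a register value $Z_0\sim\mathcal N(0,h^2I)$. Suppose it has output $y_1,\dots,y_k$ and holds $Z_k$. On the next bin it makes the linear measurement of Proposition \ref{pro:linear} for the matrix $C$, with outcome $Y_{k+1}$. It then draws $(y_{k+1},Z_{k+1})$ from the conditional law of $(y,Z')$ given $W'=\mathcal T(Z_k+Y_{k+1})$, and outputs $y_{k+1}$. None of these steps refers to the system.

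From now on we use the reference probability, under which $Y_{k+1}$ has conditional law $\mathcal N(0,C)$ given the whole past. Let $\mathscr F_k=\sigma(y_1,\dots,y_k)$. By induction, the outputs have exactly the reference law of $\mathcal D$, and $Z_k\sim\mathcal N(0,h^2I)$ is independent of $\mathscr F_k$.

\emph{Step 2: reduction to a Hilbert space.} Let $\mathcal J_k$ and $\mathcal J_k'$ be the densities (\ref{eq:J}) for the $k$-th measurements of $\mathcal D$ and $\mathcal D'$. The corresponding maps have norm at most $1+O(\tau^{3/2})$. Replacing the exact maps one at a time therefore gives
\begin{equation}
\dist_T(\mathcal D,\mathcal D')\le O(\sqrt\tau)+\E\bigl\|\E[\mathcal J_J'\cdots\mathcal J_1'\,|\,\mathscr F_J]-\mathcal J_J\cdots\mathcal J_1\bigr\|_\diamond .
\label{eq:reduce}
\end{equation}
To avoid any dependence on the dimension, we regard these products as noncommutative polynomials, as in Chen--Fliess expansions \cite{Fli81}. The letters are the $\mathcal H_a$, the $\mathcal K_c$, the maps $-\imath[H_j,\cdot]$ for $j\ge1$, and $\mathcal L$ without feedback. Suppose there are $l$ letters, each of norm at most $\mu'$, and put $\theta=2\mu'\sqrt l$.

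Let $\mathfrak X$ be the Hilbert space with the finite words as an orthonormal basis. Represent each letter by $\theta$ times the isometry that prepends it. This defines operators $\sL,\sH_a,\sK_c$ of norm $O(1)$. The evaluation map sends a word of length $i$ to $\theta^{-i}$ times the product of its letters. By the Cauchy--Schwarz inequality, it is bounded from $\mathfrak X$ to the diamond norm, with norm at most $(\sum_{i\ge0}4^{-i})^{1/2}$.

Write $\sH(z)=\sum_az_a\sH_a$, and similarly for $\sK$. The two products in (\ref{eq:reduce}) are the evaluations of $x_J'$ and $x_J$, where $x_0=x_0'$ is the empty word and
\begin{align*}
x_{k+1}&=\bigl(1+\tau\sL+\sH(\hat\xi)+\sN\bigr)x_k, & \sN&=\sH(\xi-\hat\xi)+\sK(\eta),\\
x_{k+1}'&=\bigl(1+\tau\sL+\sH(Y_{k+1})+\sN'\bigr)x_k', & \sN'&=\sK(\eta').
\end{align*}
The operator $\sL$ is $\mathscr F_k$-measurable and is the same in both lines. Given $\mathscr F_k$, the vector $\eta'$ is a centred function of $Y_{k+1}$ with $\E|\eta'|^2\lesssim\tau h^4$. The random terms are conditionally centred with variance $O(\tau)$, so $\E\|x_k\|^2+\E\|x_k'\|^2\lesssim1$ for $k\le J$.

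\emph{Step 3: an energy estimate.} The register holds the part of the photocurrent that has not yet been passed to the output. We correct for it by defining
$$
e_k=\E[x_k'\,|\,\mathscr F_k,Z_k]-\bigl(1+\sH(Z_k)\bigr)x_k.
$$
Since $\E[e_J\,|\,\mathscr F_J]=\E[x_J'\,|\,\mathscr F_J]-x_J$, it is enough to prove that $\E\|e_J\|^2\lesssim h^2$.

Condition on $\mathscr F_k$, and write $x=x_k$, $Z=Z_k$, $Z'=Z_{k+1}$, $Y=Y_{k+1}$ and $e=e_k$. Then $x$ is fixed and $e$ is a function of $Z$. Put $f=\E[e\,|\,W]$. Given $Z$, the vector $x_k'$ is independent of $(Y,y_{k+1},Z')$. Moreover, $W$ is a function of $(y_{k+1},Z')$, and this pair is independent of $(Z,Y)$ given $W$. Therefore
\begin{multline*}
e_{k+1}=\E\bigl[(1+\tau\sL+\sH(Y)+\sN')\bigl(e+(1+\sH(Z))x\bigr)\,\big|\,W\bigr]\\
-\bigl(1+\sH(Z')\bigr)\bigl(1+\tau\sL+\sH(\hat\xi)+\sN\bigr)x.
\end{multline*}
Expanding gives $e_{k+1}=f+\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where
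\begin{align*}
\Delta_1&=\tau\bigl(\sL f+\sL\,\sH(\E[Z\,|\,W])x-\sH(Z')\sL x\bigr),\\
\Delta_2&=\E[\Psi\,|\,W],\\
\Psi&=(\sH(Y)+\sN')e+\sN'(1+\sH(Z))x+[\sH(Y),\sH(Z)]x,\\
\Delta_3&=\sH(W-W')x,\\
\Delta_4&=\E[\sH(Z)\sH(Y)x\,|\,W]-\sH(Z')\sH(\hat\xi)x-(1+\sH(Z'))\sN x.
\end{align*}
Put $\nu^2=\|e\|_2^2+h^2\|x\|^2$. Use (\ref{eq:moments}), (\ref{eq:A}), the independence of $Y$ and $Z$, and the independence of $y_{k+1}$ and $Z'$. They give
$$
\|\Delta_1\|_2\lesssim\tau\nu,\qquad \|\Psi\|_2+\|\Delta_2\|_2+\|\Delta_3\|_2+\|\Delta_4\|_2\lesssim\sqrt\tau\,\nu.
$$
It remains to bound the inner products of $f$ with $\Delta_2$, $\Delta_3$ and $\Delta_4$. Since $\E[\Psi\,|\,Z]=0$,
$$
|\E\langle f,\Delta_2\rangle|=|\E\langle f-e,\Psi\rangle|\lesssim\sqrt\tau\,\nu\,\|e-f\|_2.
$$
By (\ref{eq:A}), $|\E\langle f,\Delta_3\rangle|$ satisfies the same bound. By (\ref{eq:B}), $\|\E[\Delta_4\,|\,W]\|_2\lesssim\tau h\|x\|$, so $|\E\langle f,\Delta_4\rangle|\lesssim\tau\nu^2$. Using $\|f\|_2^2=\|e\|_2^2-\|e-f\|_2^2$, we obtain
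\begin{align*}
\|e_{k+1}\|_2^2&\le\|e\|_2^2-\|e-f\|_2^2+O(\sqrt\tau\,\nu)\,\|e-f\|_2+O(\tau\nu^2)\\
&\le\|e\|_2^2+O(\tau\nu^2).
\end{align*}
Averaging over $\mathscr F_k$ gives $\E\|e_{k+1}\|^2\le(1+O(\tau))\,\E\|e_k\|^2+O(\tau h^2)$. Since $e_0=-\sH(Z_0)x_0$, it follows that $\E\|e_J\|^2\lesssim h^2$. By (\ref{eq:reduce}), $\dist_T(\mathcal D,\mathcal D')\lesssim\sqrt\tau+h\lesssim h$.

\emph{Step 4: long times.} Let $\mathcal D'$ redraw its register after every $\lceil1/\tau\rceil$ bins. Both detectors then act as compositions of at most $1+T$ channels on the system and the outputs. The estimate just proved holds for each pair of channels, uniformly in the earlier outputs. Diamond-norm errors add under composition of channels, which proves the theorem.
\end{proof}

\begin{corollary}
\label{cor:mse}
Under the assumptions of Theorem \ref{thm:main}, consider a system without feedback, in any initial state. For every observable $X$ with $\|X\|\le1$ and every $\tau$-local detector $\mathcal D$,
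$$
\mse_T(\mathcal D,X)\ \ge\ \inf_{\mathcal D'}\mse_T(\mathcal D',X)-4c\,(1+T)(\tau/\kappa)^{1/4},
$$
where the infimum is over adaptive linear detectors.
\end{corollary}
\begin{proof}
Apply the optimal estimator of $\mathcal D$, which takes values in $[-1,1]$, to the outputs of its simulator. The squared error has norm at most $4$, so its mean changes by at most $4\,\dist_T$. The filter based on all the data of the simulator does at least as well.
\end{proof}

\subsection{Examples with vacuum components, long time bins and quantum memory}
\label{sec:examples}

Two of the examples use the collapse of the state under non-demolition measurement, a well-studied phenomenon \cite{BP14}. We need a version that is uniform over adaptive linear detectors. Such a detector may preserve coherence between two eigenvectors of the coupling, but not among three whose eigenvalues span a triangle of nonzero symplectic area.

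\begin{lemma}
\label{lem:collapse}
Let $H=0$, and let the $E_a$ be diagonal in an orthonormal basis $\varphi_1,\dots,\varphi_d$, with joint eigenvalues $\lambda_j\in\mathbb R^m$. Suppose that
$$
(\lambda_j-\lambda_l)^\top\mathbb K(\lambda_k-\lambda_l)\ne0
$$
for all distinct $j,k,l$, and start the system in $d^{-1/2}\sum_j\varphi_j$. There is a time $T_0$, depending only on the $\lambda_j$ and on a bound for $\|F\|$, such that every adaptive linear detector satisfies
$$
\E\sum_{j,k}\bigl|\langle\varphi_j,\hat\rho(T)\varphi_k\rangle\bigr|\le3\qquad\text{for all }T\ge T_0.
$$
Here the expectation is under the physical law, and $F$ may be singular.
\end{lemma}
\begin{proof}
On each interval, the measured quadratures are $A_t(v)+A_t^*(v)$, with $v$ in a real subspace on which the inner product is real. Extend an orthonormal basis of this subspace to a complex orthonormal basis $(v_i)$ for all the Araki--Woods and auxiliary channels. The quadratures $Y_i=A_t(v_i)+A_t^*(v_i)$ commute and form a standard Wiener process under the reference law. Recording all of them refines the measurement, so by convexity it is enough to treat this record.

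Put $\ell_j=-\imath\sum_a\lambda_{ja}u_a$. By the usual substitution of $dY_i$ for $dA_t^*(v_i)$ on the vacuum \cite{BvHJ07,Nur14}, the unnormalized conditional state is the vector $\psi=\sum_j\psi_j\varphi_j$ with
$$
d\psi_j=\psi_j\Bigl(-\frac12|\ell_j|^2dt+\sum_i\langle v_i,\ell_j\rangle\,dY_i\Bigr).
$$
We must bound $\E(\sum_j|\psi_j|)^2$ under the reference law. Let $a_j$ be the vector with entries $2\,{\rm Re}\langle v_i,\ell_j\rangle$. Then $|\psi_j|^2=d^{-1}\mathcal E(\int a_j\cdot dY)$, where $\mathcal E$ is the stochastic exponential. For distinct $j,k,l$, with $\bar a=(a_j+a_k+a_l)/3$,
$$
|\psi_j\psi_k\psi_l|^{2/3}=\frac1d\,\mathcal E\Bigl(\int\bar a\cdot dY\Bigr)\exp\Bigl(-\frac16\int_0^T\sum_{i\in\{j,k,l\}}|a_i-\bar a|^2\,dt\Bigr).
$$
Whatever the basis $(v_i)$,
\begin{align*}
|(\lambda_j-\lambda_l)^\top\mathbb K(\lambda_k-\lambda_l)|&=2\,|{\rm Im}\langle\ell_j-\ell_l,\ell_k-\ell_l\rangle|\\
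&\le|a_j-a_l|\,|\ell_k-\ell_l|+|a_k-a_l|\,|\ell_j-\ell_l|.
\end{align*}
The integrand is therefore bounded below by a positive constant. So $\E|\psi_j\psi_k\psi_l|^{2/3}\le d^{-1}e^{-\gamma T}$, with $\gamma>0$ depending only on the stated data.

Let $\psi_*$ be the third largest of the $|\psi_j|$. Summing over triples gives $\E\psi_*^2\le d^2e^{-\gamma T}$. Also $\sum_j|\psi_j|\le\sqrt2\,\|\psi\|+d\,\psi_*$ and $\E\|\psi\|^2=1$. Hence $\E(\sum_j|\psi_j|)^2\le(\sqrt2+d^2e^{-\gamma T/2})^2$, which is at most $3$ for large $T$.
\end{proof}

\begin{theorem}
\label{thm:ring}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] There are a finite-level system with $H=0$ and unitary $L$, an initial state, an observable with $X^2=I$, and a time $T_0$ with the following property. For one thermal field with $0\le N\le1$, and every $T=J\tau\ge T_0$, all adaptive linear detectors have $\mse_T\ge1-\delta$, while a $\tau$-local photon counter has $\mse_T\le4TN/\tau$.
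\item[(ii)] For every singular $F$, the same system can be coupled to the fields so that, for all sufficiently large $T$ and every $\tau=T/J$, all adaptive linear detectors have $\mse_T\ge1-\delta$, while a $\tau$-local detector has $\mse_T=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose an odd prime $d$ with $3(1+\sqrt d)/d\le\delta$. The system is a particle on the ring $\mathbb Z_d$, with $L|x\rangle=|x+1\rangle$, started at $|0\rangle$. Let $X$ multiply $|x\rangle$ by the Legendre symbol of $x$ for $x\ne0$, and let $X|0\rangle=|0\rangle$.

In the Fourier basis $(\varphi_j)$, the eigenvalues $\lambda_j\in\mathbb R^2$ are distinct points of a circle. No three are collinear, so Lemma \ref{lem:collapse} applies. The evaluation of Gauss sums gives $|\langle\varphi_j,X\varphi_k\rangle|\le(1+\sqrt d)/d$. For an adaptive linear detector we thus have $\E\,\pi_T(X)^2\le\E|\pi_T(X)|\le\delta$, and so $\mse_T\ge1-\delta$.

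Let $b_k=(B(k\tau)-B((k-1)\tau))/\sqrt\tau$. These are independent thermal modes. Since $L$ is normal, the evolution over the $k$-th bin is $\exp(\sqrt\tau(Lb_k^*-L^*b_k))$. The counter measures $b_k^*b_k$. If the mode enters in its vacuum state, the particle advances by exactly the number of photons counted. The joint input state of the modes is a mixture that gives weight $(1+N)^{-J}\ge1-JN$ to their joint vacuum. The total count modulo $d$ therefore equals the position with probability at least $1-JN$, and $\mse_T\le4JN$.

(ii) Let $v=v'+\imath v''$ be a nonzero vector in the kernel of $\Phi$, with $v'$ and $v''$ real. The equation $v^*\Phi v=0$ reads $v'^\top\mathbb Kv''=v'^\top Vv'+v''^\top Vv''$. The right side is positive, and we scale it to $1$. Then $B'=v^\top R/\sqrt2$ satisfies the canonical commutation relations and annihilates $\Omega$, so it is a vacuum field. Couple the ring to $B'$ alone. The symplectic products in Lemma \ref{lem:collapse} are the same as in (i), and counting the photons of $B'$ gives the position exactly.
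\end{proof}

The next example covers small values of $\tau/N$. It uses a displacement receiver of the kind familiar from coherent-state discrimination \cite{Dol73,TS08}.

\begin{theorem}
\label{thm:lower}
Let a qubit with $H=0$ and $L=\sigma_z$ be driven by one thermal field, and let $0<N,\tau\le1/100$. There are a time $T\le1$ and a $\tau$-local detector $\mathcal D$ such that every adaptive linear detector $\mathcal D'$ satisfies
$$
\dist_T(\mathcal D,\mathcal D')\ge\frac1{300}\min(1,\tau/N)^{1/2}.
$$
\end{theorem}
\begin{proof}
Take $J=\lfloor1/(100\max(\tau,N))\rfloor$ and $T=J\tau$. Then $T$ and $JN$ are at most $1/100$, and $T\ge\min(1,\tau/N)/200$. In the two eigenstates of $\sigma_z$, each mode $b_k$ is displaced by $\pm\sqrt\tau$. Let $\mathcal D$ test whether each $b_k$ is in the coherent state of amplitude $(2J)^{-1/2}$. All the tests succeed with probability
$$
p_\pm=(1+N)^{-J}\exp\Bigl(-\frac{(2^{-1/2}\mp\sqrt T)^2}{1+N}\Bigr).
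$$
Since $\sinh t\ge t$ for $t\ge0$,
$$
p_+-p_-\ge\sqrt{8T}\,e^{-1/2-T-JN-N}\ge0.588\sqrt{8T}.
$$

Now consider $\mathcal D'$. A measured combination $z^\top R+(\text{auxiliary terms})$ has drift $\pm\sqrt2\,z_1$ and variance rate at least $(N+\frac12)|z|^2$. After normalization, the record is thus a standard Wiener process plus an adapted drift $\pm a_t$, where
\begin{equation}
|a_t|\le2/\sqrt{2N+1}\le2.
\label{eq:drift}
\end{equation}
The probabilities of any event in the two cases differ by at most $\frac12\E|\mathcal E(S)-\mathcal E(-S)|$, where $S=\int a\cdot dY$ under the driftless law. Write $S$ as a time-changed Brownian motion. Its quadratic variation is at most $4T$, and the modulus of a martingale is a submartingale. By optional stopping, the difference is at most the value for quadratic variation $4T$, which is
$$
{\rm Prob}\bigl(|\mathcal N(0,1)|\le2\sqrt T\bigr)\le\sqrt{8T/\pi}\le0.565\sqrt{8T}.
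$$
Replacing $\mathcal D$ by $\mathcal D'$ changes each of $p_\pm$ by at most $\frac12\dist_T$. Hence $\dist_T\ge0.023\sqrt{8T}\ge\sqrt T/20$, and the claim follows.
\end{proof}

\begin{remark}
Suppose the two eigenstates above are equally likely, and fix any $T>0$. The same argument with the first bound in (\ref{eq:drift}) shows that homodyne detection is the best adaptive linear detector. Its error probability is ${\rm Prob}(\mathcal N(0,1)>2\sqrt{T/(2N+1)})$. By Theorem \ref{thm:main}, for every $N>0$ this is also the limit, as $\tau\to0$, of the optimum over all $\tau$-local detectors. Thus the advantage of Dolinar's receiver has no instantaneous counterpart in white noise of positive temperature.
\end{remark}

Finally, we allow the detector to store the output, so that $\tau=T$. The measurement below is a joint measurement of modular quadratures as in \cite{GKP01}, used in the manner of environment-assisted error correction \cite{GW03}.

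\begin{proposition}
\label{pro:memory}
For every $F$ and every $d\ge4$, there are a $d$-level system, a time $T$ and a measurement $\mathcal D$ in $\mathscr M_{(0,T]}$ such that $\dist_T(\mathcal D,\mathcal D')\ge2-6/d$ for every adaptive linear detector $\mathcal D'$.
\end{proposition}
\begin{proof}
In Lemma \ref{lem:collapse}, couple the system only to $(Q_1,P_1)$, with eigenvalues $(j,j^2)$. No three of these points are collinear. Take $T\ge T_0$ in $2\pi\mathbb N$. On $\varphi_j$, the evolution acts as the field unitary $\exp(-\imath(jQ_1(T)+j^2P_1(T)))$. These unitaries commute, because $[Q_1(T),P_1(T)]=\imath T$.

Let $\mathcal D$ measure them jointly. Its output is a list of phases $w_j$, and it leaves the system in the state $d^{-1/2}\sum_jw_j\varphi_j$. The test that the system is in this state therefore succeeds with certainty. By Lemma \ref{lem:collapse}, it succeeds with probability at most $3/d$ for the outputs of $\mathcal D'$.
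\end{proof}

\section{Conclusion}
\label{sec:conclu}

For bounded systems driven by faithful Gaussian white noise, the restriction to linear measurements in \cite{Nur14} costs nothing among instantaneous detectors without quantum memory, provided that adaptivity and auxiliary vacuum fields are allowed. This holds for filtering and for bounded Hamiltonian feedback, and it fails for every input state that is not faithful. In a weak thermal background of occupation $N$, a nonlinear detector can keep a fixed advantage on a bounded time interval only if it processes the field coherently for a time at least of order $N$, in units set by the system. The examples show that this time can suffice. We have not determined the best exponent of $\tau/\kappa$, which lies between $1/4$ and $1/2$.

\end{document}
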